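# Overfitting replaces exploration in bandit task selection

Claude

*Autonomous unpublished manuscript*

## Abstract

To train a brain-controlled button, one must find which of $K$ tasks is easiest to classify. The algorithm *UCB-classif* does this by adding an exploration bonus to an estimate of each task's accuracy. We ask what happens if the bonus is deleted and the estimate is the uncorrected training accuracy. We consider i.i.d. trials, exact maximization over linear classifiers in dimension $d$, and noisy tasks satisfying quadratic curvature conditions, which hold for instance for Gaussian classes. In this setting, overfitting does the exploring. For large $d$ and two tasks with a small gap $\Delta$, the greedy rule abandons the better one with probability $\exp(-\Theta(d\sqrt\Delta))$, up to constant factors. Except with such a probability, it spends $O(d/\Delta^{3/2})$ trials on the worse one. For large $d$ and budgets $N\ge Kd$, its worst-case regret is of order $(Kd)^{2/3}N^{1/3}+N/d^2$, which is minimax optimal exactly when $N=O(Kd^4)$. The key step is a lower bound on the overfitting of each individual task, derived from the Borsuk–Ulam theorem.

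## 1 Introduction

A brain-computer interface can offer a button that the user presses by imagining a movement. The movement that is easiest to detect depends on the user, and the trials needed to find it are tiring. Fruitet, Carpentier, Munos and Clerc [1] treated this choice as a bandit problem. Their algorithm *UCB-classif*, modeled on UCB [2], presents the task that maximizes an estimated accuracy plus a bonus $\sqrt{a\log N/n}$. Here $n$ is the number of trials of the task, $N$ is the budget, and $a$ is proportional to the number $d$ of features. They prove that a task whose accuracy is $\Delta$ below the best is presented $O(d\log(NK)/\Delta^2)$ times. A related algorithm for model selection [3] also uses an explicit confidence term.

The analysis in [1] starts from the training accuracy, while the experiments remove its bias by cross-validation. But this bias is positive, and it is largest for the tasks that have been tried least, just like a bonus. This paper asks whether it can serve as one: **does the algorithm still work with $a=0$?**

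For ordinary bandits the answer is no, since the greedy rule abandons the best arm with substantial probability [4]. The known exceptions rely on diverse contexts [5], on many arms [6], or on a reward structure that identifies the instance [7]. Exploration can also be reintroduced through the estimator, by pseudo-observations [8] or by the randomness of early stopping [9]. None of these mechanisms is present here. We may have only two unrelated tasks, and the estimator is neither regularized nor randomized.

A positive answer requires proof that the best task does overfit, by a definite amount, whereas learning theory mostly bounds overfitting from above. The cube-root scale of the 0–1 loss is known in fixed dimension [10], and estimation rates are known in growing dimension [11]. Boucheron and Massart [12] prove concentration for the empirical excess risk. Lecué and Mendelson [13] obtain lower bounds for empirical risk minimization near targets with several best predictors. We need a non-asymptotic lower bound for each given distribution, with the correct power of $d$, and we know of no earlier one.

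**Contributions** We work with i.i.d. trials and exact maximization of the training accuracy. Smooth and regular tasks are defined in Section 2.2.

- We bound from below the overfitting of linear classifiers under any distribution that charges no hyperplane. For every smooth task, the bound is of order $(d/n)^{2/3}$ (Theorem 1).
- If the best task is smooth, the greedy rule presents a regular task of gap $\Delta$ only $O(d/\Delta^{3/2})$ times, whatever the budget, except with probability $Ce^{-cd\sqrt\Delta}$ (Theorem 2). For regular tasks, large $d$ and small $\Delta$, this exponent is sharp (Theorem 3).
- Suppose that the best task is smooth, the others are regular, $d$ is large and $N\ge Kd$. Then no algorithm improves on the worst-case regret of the greedy rule by more than a constant factor as long as $N\le Kd^4$. This threshold is sharp (Theorem 4).

Section 2 gives the model and the overfitting bound. Section 3 presents the algorithm and its guarantee, and Section 4 the matching lower bounds. The proofs are in the Supplementary Material.

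## 2 Material and protocol

### 2.1 The trials

A *task* is a distribution $\mathcal D$ of a pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $d\ge4$. The vector $X$ holds the features, and $Y$ separates movement from rest. As in the i.i.d. case of [1, Theorem 1], each presentation of a task gives one fresh sample from it. We do not model the sharing of rest periods between tasks. Throughout, the law $P$ of $X$ gives no mass to any hyperplane through the origin.

The classifiers are $\mathcal H=\{h_\theta=\operatorname{sign}\langle\theta,\cdot\rangle:\theta\in S^{d-1}\}$. An offset can be included as a constant feature. The accuracy $r(h)=\mathbb P(h(X)=Y)$ is continuous in $\theta$, so it has a maximum $r^*$, attained at some $h^*=h_{\theta^*}$. The *training accuracy* after $n$ samples is
$$\hat r_n=\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n\mathbf 1\{h(X_i)=Y_i\}.$$
Any $n\le d$ samples are almost surely linearly independent, so $\hat r_n=1$ for $n\le d$.

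### 2.2 Smooth and regular tasks

Let $s(x)=\mathbb E[Y\mid X=x]$. The *overlap measure* $\nu(dx)=(1-|s(x)|)P(dx)$ records where the two classes are mixed. Fix $L\ge1$. A task is **smooth** if
$$\mathbb E\frac1{1-s(X)^2}\le L\qquad\text{and}\qquad r^*-r(h)\le L\,\nu(h\ne h^*)^2\quad\text{for all }h\in\mathcal H.\tag{S}$$
Thus the labels are noisy, and the accuracy falls at most quadratically away from its maximum. The Bayes classifier need not be linear.

A smooth task is **regular** if moreover, for all $\theta,\theta'$,
$$P(h_\theta\ne h_{\theta'})\le L\,\angle(\theta,\theta')\qquad\text{and}\qquad r^*-r(h_\theta)\ge\angle(\theta,\theta^*)^2/L.\tag{R}$$

The following examples are verified in Appendix E. In both, $L$ does not depend on $d$.

*Example 1.* Let $Y$ be a fair sign and $X\mid Y\sim\mathcal N(Y\mu,I)$ with $\mu\neq0$. This task is regular, with $L$ depending only on $|\mu|$. Since $\hat r_n$ is invariant under invertible linear maps, any common nonsingular covariance reduces to this case.

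*Example 2.* Let $X\sim\mathcal N(0,I)$, and let $s$ be any $\Lambda$-Lipschitz function with $|s|\le3/4$. This task is smooth, with $L$ depending only on $\Lambda$.

From now on, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line.

### 2.3 Evaluation of performances

Vapnik–Chervonenkis theory gives $\mathbb E\hat r_n-r^*\le C\sqrt{d/n}$ for every task. Our first result goes in the other direction. Let
$$\omega(\rho)=\sup\{r^*-r(h):h\in\mathcal H,\ \nu(h\neq h^*)\le\rho\}.$$

**Theorem 1**

*(a) For every task, every $n\ge d-2$ and every $0<\rho\le\nu(\mathbb R^d)/2$,*
$$\mathbb E\hat r_n-r^*\ \ge\ \frac1{16}\min\Big\{\rho,\sqrt{\frac{\rho(d-2)}n}\Big\}-\omega(\rho).$$

*(b) For a smooth task, $\mathbb E\hat r_n-r^*\ge c(d/n)^{2/3}$ for all $n\ge d$.*

*(c) For a task satisfying (R), $\mathbb E\hat r_n-r^*\le C(d/n)^{2/3}$ for all $n\ge1$.*

Part (a) uses no moment or density bound on the features. Its proof tilts $h^*$ in every direction until it has changed its prediction on overlap mass $\rho$. This gives a $(d-2)$-sphere of classifiers, on which opposite points change disjoint sets.

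We then split the sample into $d-2$ blocks. By the Borsuk–Ulam theorem, some opposite pair, after smoothing, fits the label noise equally well in every block. For a fixed pair this would be very unlikely, so the family must be rich enough to overfit.

The principle that a set meeting every random subspace must be wide is Gordon's [14], and we implement it by Mendelson's small-ball argument [15]. Borsuk–Ulam arguments have been used in learning theory for other purposes, such as replicability [16]. Part (c) is a standard localization argument.

## 3 A greedy algorithm for task selection

### 3.1 Modeling the problem

There are $K\ge2$ tasks, with best accuracies $r_k^*$. We number them so that task 1 is a best one, and put $\Delta_k=r_1^*-r_k^*$. Let $\hat r_{k,n}$ be the training accuracy on the first $n$ samples of task $k$. Let $T_{k,N}$ be the number of its presentations in the first $N$ rounds. The regret is
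$$R_N=\sum_k\Delta_k\,\mathbb E\,T_{k,N}.$$

### 3.2 The Greedy-classif algorithm

The algorithm, given in Table 1, has no parameter and does not use the budget.

> **The *Greedy-classif* Algorithm**
>
> Present each task once.
>
> **for** $t=K+1,K+2,\dots$ **do**
>
> &emsp;Present a task $k$ maximizing $\hat r_{k,T_{k,t-1}}$, breaking ties arbitrarily.
>
> **end for**

Table 1: Pseudo-code of *Greedy-classif*.

The intuition is as follows. The index of the best task exceeds its true accuracy by about $(d/n)^{2/3}$, and fluctuates by about $n^{-1/2}$. The excess dominates until $n\approx d^4$, when both are of order $d^{-2}$. So the index should never fall much more than $d^{-2}$ below the truth. The index of a worse task falls below that level once its own excess drops under its gap.

**Theorem 2** *Assume that task 1 is smooth, and let $\Delta_k>0$. With probability at least $1-C\exp(-cd\sqrt{\Delta_k})$, Greedy-classif satisfies, for all $N$ simultaneously,*
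$$T_{k,N}\le\frac{Cd}{\Delta_k^{3/2}}\ \text{ if task $k$ is regular},\qquad T_{k,N}\le\frac{Cd}{\Delta_k^{2}}\ \text{ in any case}.$$

In particular, suppose that all other tasks are regular and strictly worse. Then, with probability at least $1-C\sum_{k\ge2}e^{-cd\sqrt{\Delta_k}}$,
$$T_{1,N}\ge N-C\sum_{k\ge2}\frac d{\Delta_k^{3/2}}\qquad\text{for all }N.$$
When every $d\sqrt{\Delta_k}$ is at least $C\log(KN)$, this holds with the confidence $1-1/N$ of [1, Theorem 1]. The bound on the waste of task $k$ is then smaller than the bound there by a factor of order $\log(KN)/\sqrt{\Delta_k}$. The price is our regularity assumption, which [1] does not need.

### 3.3 Discussion on variants of this algorithm

**An unbiased index:** Suppose that an oracle supplies each best classifier $h_k^*$, and that the index is its accuracy on the samples of task $k$. With probability $(1-r_1^*)r_2^*$, the first sample of task 1 is misclassified and that of task 2 is not. Task 1 is then never presented again. This is the classical failure of the greedy rule, and it does not improve with $d$. When $d\sqrt{\Delta_2}$ is large, fitting the classifiers is therefore safer than knowing them.

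**No smoothness:** The identity $\hat r_n=1$ for $n\le d$ and Hoeffding's maximal inequality give, for any task,
$$\mathbb P(\exists n:\hat r_n\le r^*-\Delta)\le e^{-2d\Delta^2}.$$
This only resolves gaps of order $d^{-1/2}$. The resolution $d^{-2}$ in Theorem 2 comes from overfitting that persists long after the data have stopped being separable.

**Very long budgets:** One can use the index $\hat r_{k,n}+\beta/n$, which adds pseudo-successes as in [8]. Theorem 4(c) analyzes this variant.

## 4 Results

### 4.1 The probability of abandoning the best task

The exponent in Theorem 2 is correct for each regular instance, and not only in the worst case.

**Theorem 3** *Assume that task 1 is regular, that task 2 is smooth, that $0<\Delta_2\le c$ and that $d\ge C$. Then Greedy-classif satisfies*
$$\mathbb P\Big(\sup_NT_{1,N}\le Cd^4\Big)\ge c\exp\big(-Cd\sqrt{\Delta_2}\big).$$

For two such tasks, Theorems 2 and 3 show that the better one is presented only finitely often with probability between $ce^{-Cd\sqrt{\Delta_2}}$ and $Ce^{-cd\sqrt{\Delta_2}}$. This probability tends to zero if and only if $d^2\Delta_2\to\infty$.

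### 4.2 Comparison with all other algorithms

Let $\mathcal C_L$ be the class of instances in which some best task is smooth and every task with a positive gap is regular. Worst cases below are taken over $\mathcal C_L$.

**Theorem 4** *There are absolute constants $L_0,d_0$ such that the following holds for $L\ge L_0$, $d\ge d_0$, $K\ge2$ and $N\ge Kd$.*

*(a) Every algorithm has worst-case regret at least $c(Kd)^{2/3}N^{1/3}$.*

*(b) The worst-case regret of Greedy-classif lies between $c$ and $C$ times*
$$(Kd)^{2/3}N^{1/3}+N/d^2.$$

*(c) With the index $\hat r_{k,n}+\sqrt{N/K}/n$, the worst-case regret is at most $C[(Kd)^{2/3}N^{1/3}+\sqrt{KN}]$.*

For $N\le Kd^4$, the first term in (b) dominates. *Greedy-classif* is then minimax optimal, with no logarithmic loss. By comparison, the guarantee of [1] yields regret $O(\sqrt{KdN\log N})$. For $N\ge Kd^4$, parts (b) and (c) show that the greedy rule is suboptimal by a factor of at least $c\sqrt{N/(Kd^4)}$.

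## 5 Conclusion

For the tasks considered here, the bias of the training accuracy is an exploration bonus of optimal order, for budgets from $Kd$ up to $Kd^4$. Within that range, no correction or explicit bonus can improve the order of the worst-case regret.

The results are theoretical. We ran no experiment, and the constants are too crude to predict behavior with the twelve features of [1]. Exact maximization of the training accuracy is also computationally hard in high dimension, and our theorems do not cover the cross-validated SVM used in practice. A natural next question is how much exploration the training accuracy of a convex method provides.

## References

[1] J. Fruitet, A. Carpentier, R. Munos, and M. Clerc. Bandit algorithms boost motor-task selection for brain computer interfaces. *NIPS*, 2012.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

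[3] A. Agarwal, P. Bartlett, and J. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129.

[4] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: exploration under myopic behavior. arXiv:2302.07425.

[5] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[6] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.

[7] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

[8] K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

[9] T. Li et al. RIE-Greedy: regularization-induced exploration for contextual bandits. arXiv:2603.11276.

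[10] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

[11] D. Mukherjee, M. Banerjee, and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 2021.

[12] S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 2011.

[13] G. Lecué and S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 2010.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[15] S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

[16] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. arXiv:2311.01599.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

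[18] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'IHP, Probabilités et Statistiques*, 2001.

[19] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

# Supplementary Material

We use two standard concentration facts.

First, let $M$ be a martingale started at 0 whose increments lie in predictable intervals of length 1. Then $\exp(-\lambda M_i-i\lambda^2/8)$ is a supermartingale for every $\lambda$. Ville's inequality gives, for $y,\beta>0$,
$$\mathbb P\Big(\min_{i\le n}M_i\le-y\Big)\le e^{-2y^2/n},\qquad\mathbb P(\exists i:M_i\le-\beta-iy)\le e^{-8\beta y}.\tag{1}$$

Second, McDiarmid's inequality gives
$$\mathbb P(\hat r_n\ge\mathbb E\hat r_n+y)\le e^{-2ny^2}.\tag{2}$$

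## A Proof of Theorem 1

### A.1 A topological lower bound

**Lemma 1** *Let $(B_i,X_i)$ be i.i.d., with $B_i\in\{0,1\}$ and $\mathbb P(B_i=1,X_i\in\cdot)=\nu$. Let $\varepsilon_i$ be fair signs, independent of each other and of these pairs. Let $(A_u)_{u\in S^m}$, $m\ge1$, be sets such that $u\mapsto\mathbf 1_{A_u}$ is continuous in $L^1(\nu)$ and $\nu(A_u\triangle A_{-u})=2\rho>0$ for all $u$. Then for $n\ge m$ there is a finite $U\subset S^m$ with*
$$\mathbb E\max_{u\in U}\sum_{i=1}^nB_i\varepsilon_i\mathbf 1_{A_u}(X_i)\ge\frac1{16}\min\{\rho n,\sqrt{\rho mn}\}.$$

*Proof.* **Smoothing.** Put $f_u=\mathbf 1_{A_u}-\mathbf 1_{A_{-u}}$. This family is odd and uniformly continuous in $L^2(\nu)$, and $\|f_u\|^2=2\rho$. Choose $\delta>0$ such that $|u-v|\le\delta$ implies $\|f_u-f_v\|\le(\sqrt2-1)\sqrt\rho$. Let $U=-U$ be a finite $\delta/2$-net of $S^m$, and set
$$F_u=\frac{\sum_{v\in U}(\delta-|u-v|)_+f_v}{\sum_{v\in U}(\delta-|u-v|)_+}.$$
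For each $x$, the map $u\mapsto F_u(x)$ is continuous and odd. Also $|F_u|\le1$ and $\|F_u\|^2\ge\rho$.

**Borsuk–Ulam.** Take $m$ disjoint blocks $I_1,\dots,I_m$ of $b=\lfloor n/m\rfloor$ indices each, and put
$$W_j(u)=\sum_{i\in I_j}B_i\varepsilon_iF_u(X_i).$$
The map $(W_1,\dots,W_m):S^m\to\mathbb R^m$ is continuous and odd, so it has a zero. Hence, for every sample,
$$m\inf_u\mathbb E|W_1(u)|\le\sup_u\sum_{j=1}^m\big(\mathbb E|W_j(u)|-|W_j(u)|\big).$$

Let $\sigma_j$ be new independent fair signs. By symmetrization and the contraction principle [17, Theorem 4.12], the expectation of the right side is at most
$$2\,\mathbb E\sup_u\sum_j\sigma_j|W_j(u)|\le2\,\mathbb E\sup_u\sum_j\sigma_jW_j(u)=2\,\mathbb E\sup_u\sum_jW_j(u).$$
The equality holds because the processes $W_j$ are independent and symmetric.

Each $F_u$ is a convex combination of the $f_v$ with $v\in U$. Each $f_v$ is a difference of two indicators, and the signs $\varepsilon_i$ are symmetric. Adding the unused indices can only increase the expected maximum, by Jensen's inequality. Therefore
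$$m\inf_u\mathbb E|W_1(u)|\le4\,\mathbb E\max_{v\in U}\sum_{i=1}^nB_i\varepsilon_i\mathbf 1_{A_v}(X_i).$$

**One block.** Let $w=\mathbb EW_1(u)^2$, so that $w\ge b\rho\ge\rho n/(2m)$. Since $|F_u|\le1$, we have $\mathbb EW_1(u)^4\le w+3w^2$. Hölder's inequality gives
$$\mathbb E|W_1(u)|\ge\frac{w^{3/2}}{(w+3w^2)^{1/2}}\ge\frac12\min\{w,\sqrt w\}\ge\frac14\min\Big\{\frac{\rho n}m,\sqrt{\frac{\rho n}m}\Big\}.$$
Combining the last two displays proves the lemma. ∎

### A.2 Parts (a) and (b)

**A sphere of classifiers.** Let $m=d-2$, and identify $S^m$ with the unit vectors orthogonal to $\theta^*$. For $\alpha\in[0,\pi]$, let $A(u,\alpha)$ be the set where $h_{\theta^*\cos\alpha+u\sin\alpha}$ and $h^*$ disagree. Since $\nu$ charges no hyperplane through the origin, the indicator of this set is jointly continuous in $(u,\alpha)$, in $L^1(\nu)$.

Let $\phi(x)\in[-\pi/2,\pi/2)$ be the angle, modulo $\pi$, of the projection of $x$ on the plane with basis $(\theta^*,u)$. Up to null sets,
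$$A(u,\alpha)=\{\phi<\alpha-\pi/2\},\qquad A(-u,\alpha')=\{\phi>\pi/2-\alpha'\}.$$
So $A(u,\alpha)$ increases with $\alpha$ from the empty set to the whole space. Choose $\alpha(u)$ such that $A_u=A(u,\alpha(u))$ has $\nu$-mass $\rho$. Let $h^u$ be the corresponding classifier.

By monotonicity, $A_u$ is unique up to $\nu$-null sets. If $u_j\to u$, then any limit point $\alpha$ of $\alpha(u_j)$ satisfies $\nu(A(u,\alpha))=\rho$. It follows that $u\mapsto\mathbf 1_{A_u}$ is continuous.

Up to null sets, $A_u$ and $A_{-u}$ are either disjoint or cover the space. In the second case their intersection is $\nu$-null anyway, because $2\rho\le\nu(\mathbb R^d)$. Thus $\nu(A_u\triangle A_{-u})=2\rho$, and Lemma 1 provides a finite set $U$.

**Isolating the noise.** Generate a label as follows. Given $X$, let $B=1$ with probability $1-|s(X)|$. If $B=1$, put $Y=-\varepsilon h^*(X)$ for an independent fair sign $\varepsilon$. Otherwise put $Y=\operatorname{sign}s(X)$. This gives the correct law of $(X,Y)$. Define
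$$g^u=\mathbf 1\{h^u(X)=Y\}-\mathbf 1\{h^*(X)=Y\}=B\varepsilon\mathbf 1_{A_u}(X)+(1-B)g^u.$$
The first term on the right has mean zero, so $\mathbb E(1-B)g^u=r(h^u)-r^*\ge-\omega(\rho)$.

Let $p=\mathbb P(B=0)$, and condition on all the variables $(B_i,B_iX_i,B_i\varepsilon_i)$. The conditional mean of $\sum_i(1-B_i)g_i^u$ is at least $-\omega(\rho)\sum_i(1-B_i)/p$, for every $u$. This bound has expectation $-n\omega(\rho)$. If $p=0$, the sum is simply absent. Conditional Jensen and Lemma 1 now give
$$\mathbb E\max_{u\in U}\sum_{i=1}^n\big(\mathbf 1\{h^u(X_i)=Y_i\}-r^*\big)\ge\frac1{16}\min\{\rho n,\sqrt{\rho mn}\}-n\omega(\rho).\tag{3}$$
This proves (a).

For a smooth task, Jensen's inequality gives $\nu(\mathbb R^d)\ge\frac12\mathbb E(1-s^2)\ge1/(2L)$. Also $\omega(\rho)\le L\rho^2$. The choice $\rho=(m/n)^{1/3}/(64L)$ is therefore admissible, and it gives
$$\frac1{16}\min\{\rho,\sqrt{\rho m/n}\}-2\omega(\rho)\ge c_1(m/n)^{2/3},\qquad c_1=\frac1{2048L}.\tag{4}$$
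Since $m\ge d/2$, this proves (b). ∎

### A.3 Part (c)

We may assume that $x=d/n<1$. Write $g_\theta=\mathbf 1\{h_\theta(X)=Y\}$, let $\mathbb E_n$ be the sample mean, and put
$$Z(\rho)=\sup_{\angle(\theta,\theta^*)\le\rho}|(\mathbb E_n-\mathbb E)(g_\theta-g_{\theta^*})|.$$

We use three standard bounds for classes of differences $g_\theta-g_{\theta'}$ with second moments at most $\sigma^2\le1$. In each, $Z$ denotes the supremum of $|\mathbb E_n-\mathbb E|$ over the class.

- For a class of $M\ge2$ functions, Bernstein's inequality gives $\mathbb EZ\le C[\sigma\sqrt{\log M/n}+\log M/n]$.
- For any such class, the local VC bound [18, Proposition 2.1] gives $\mathbb EZ\le C[\sigma\sqrt{x\log(e/\sigma)}+x\log(e/\sigma)]$.
- The Hoffmann-Jørgensen inequality [17, Theorem 6.20] gives $(\mathbb EZ^2)^{1/2}\le C(\mathbb EZ+1/n)$.

Let $\rho\le\pi$ and $J=\lceil\log_2(\pi/x)\rceil$. For $1\le j\le J$, take a $\rho2^{-j}$-net of the cap of radius $\rho$ about $\theta^*$, with at most $(C2^j)^d$ points. Level 0 is $\{\theta^*\}$. Link each net point to a nearest point of the previous level.

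By (R), the links at level $j$ have second moments at most $L\rho2^{1-j}$. The difference between any $g_\theta$ and its nearest point at level $J$ has second moment at most $Lx$. The first two bounds yield
$$\mathbb EZ(\rho)\le C\sum_{j=1}^J\big(\sqrt{\rho2^{-j}jx}+jx\big)+CxJ\le C\big(\sqrt{\rho x}+xJ^2\big).$$

Put $\rho_\ell=2^\ell x^{1/3}$. Since $xJ^2\le Cx^{2/3}$, the third bound gives $\mathbb EZ(\rho_\ell)^2\le C\rho_\ell x$ for all $\ell\ge0$. Here $Z(\rho)=Z(\pi)$ for $\rho>\pi$. Splitting the sphere into shells and using (R) again,
$$\hat r_n-\mathbb E_ng_{\theta^*}\le Z(\rho_0)+\sum_{\ell\ge1}\big(Z(\rho_\ell)-\rho_{\ell-1}^2/L\big)_+.$$
Take expectations and use $(z-y)_+\le z^2/(4y)$ for $y>0$. We obtain
$$\mathbb E\hat r_n-r^*\le Cx^{2/3}+C\sum_{\ell\ge1}x/\rho_\ell\le Cx^{2/3}.\qquad∎$$

## B Proof of Theorem 2

As in the analysis of ordinary greedy bandits [6, 8], we study the running minimum of the index.

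**Lemma 2** *For a smooth task and $0<\Delta\le1$,*
$$\mathbb P(\exists n\ge1:\hat r_n\le r^*-\Delta)\le Ce^{-cd\sqrt\Delta}.$$

*Proof.* Since $\hat r_n=1$ for $n\le d$, it suffices to treat the ranges $n_j\le n\le2n_j$, where $n_j=2^jm$, $j\ge0$ and $m=d-2$.

Fix $j$, and take $\rho$ and $U$ as in (3) and (4), for sample size $n_j$. Let $V$ be the maximum inside the expectation in (3), and let $\hat h$ be a classifier attaining it. Define a martingale by
$$M_i=\begin{cases}\mathbb E[V\mid\text{first }i\text{ samples}]-\mathbb EV,&i\le n_j,\\M_{i-1}+\mathbf 1\{\hat h(X_i)=Y_i\}-r(\hat h),&i>n_j.\end{cases}$$
Changing one sample changes $V$ by at most 1. So all increments lie in predictable intervals of length 1.

We have $r(\hat h)\ge r^*-\omega(\rho)$. Evaluating $\hat h$ on the first $n$ samples gives, for $n_j\le n\le2n_j$,
$$n(\hat r_n-r^*)\ge\mathbb EV+M_n-n_j\omega(\rho)\ge M_n+c_1n_j2^{-2j/3}.$$
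Thus $\hat r_n\le r^*-\Delta$ forces $M_n\le-n_j(\Delta+c_12^{-2j/3})$. By (1), this happens somewhere in the range with probability at most
$$\exp\big(-n_j(\Delta+c_12^{-2j/3})^2\big)\le\exp\big(-m(2^j\Delta^2+c_1^22^{-j/3})\big).$$

Define the real number $j_0$ by $2^{j_0}=\Delta^{-3/2}$, and put $\kappa=c_1^2m\sqrt\Delta$. The last bound is at most $\exp(-\kappa2^{|j-j_0|/3})$. If $\kappa\ge1$, the sum over $j$ is at most $Ce^{-\kappa}$. If $\kappa<1$, the claim is trivial for $C\ge e$. ∎

Now let
$$\tau_k=\min\{n:\hat r_{k,n}\le r_k^*+\Delta_k/2\}.$$
Suppose that $\hat r_{1,n}>r_1^*-\Delta_k/2$ for all $n$. Once task $k$ has $\tau_k$ samples, its index is strictly below every index that task 1 can have. So $T_{k,N}\le\tau_k$ for all $N$. By Lemma 2, the supposition fails with probability at most $Ce^{-cd\sqrt{\Delta_k}}$.

Put $\bar n_k=\lceil Cd/\Delta_k^{3/2}\rceil$ if task $k$ is regular, and $\bar n_k=\lceil Cd/\Delta_k^2\rceil$ otherwise, with $C\ge1$ large enough. By Theorem 1(c) or the VC bound, $\mathbb E\hat r_{k,n}\le r_k^*+\Delta_k/4$ for all $n\ge\bar n_k$. Then (2) gives
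$$\mathbb P(\tau_k>n)\le e^{-n\Delta_k^2/8}\qquad\text{for }n\ge\bar n_k.\tag{5}$$
Taking $n=\bar n_k$ and using $\bar n_k\Delta_k^2\ge d\sqrt{\Delta_k}$ completes the proof. ∎

## C Proof of Theorem 3

By Lemma 2, there is a constant $C_1\ge1$ such that the event
$$E_2=\{\hat r_{2,n}>r_2^*-C_1/d^2\text{ for all }n\}$$
has probability at least $1/2$. Put $\gamma=\Delta_2+C_1/d^2$.

Let $s$ be the regression function of task 1, whose law we write $\mathcal D$. Taking $\theta=-\theta^*$ in (R) gives $r_1^*-\frac12\ge\pi^2/(2L)$. Hence $\lambda=3\gamma/(r_1^*-\frac12)$ satisfies $\lambda\le C\gamma$. Also $\lambda\le1/2$ when $\Delta_2$ is small and $d$ is large.

Let $\mathcal Q$ be the task with the same features and regression function $(1-\lambda)s$. Passing to $\mathcal Q$ multiplies $r(h)-\frac12$ by $1-\lambda$ for every $h$. So $\mathcal Q$ has best accuracy $r_1^*-3\gamma$, and it satisfies (R) with constant $2L$. By (S),
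$$\chi^2(\mathcal Q\|\mathcal D)=\lambda^2\,\mathbb E\frac{s^2}{1-s^2}\le C\gamma^2.$$

Take $n=\lceil C_2d/\gamma^{3/2}\rceil$, with $C_2\ge1$ so large that Theorem 1(c) gives $\mathbb E_{\mathcal Q}\hat r_n\le r_1^*-2\gamma$. Since $\gamma\ge d^{-2}$, we have $n\le Cd^4$ and $n\gamma^2\ge1$. By (2), the event $E_1=\{\hat r_{1,n}\le r_1^*-\gamma\}$ satisfies $\mathcal Q^n(E_1)\ge1/2$. The Cauchy–Schwarz inequality then gives
$$\mathcal D^n(E_1)\ge\frac{\mathcal Q^n(E_1)^2}{(1+\chi^2(\mathcal Q\|\mathcal D))^n}\ge\frac14e^{-Cn\gamma^2}\ge c\,e^{-Cd\sqrt{\Delta_2}}.$$
The last step uses $d\sqrt\gamma\le d\sqrt{\Delta_2}+\sqrt{C_1}$.

The events $E_1$ and $E_2$ are independent. On their intersection, $\hat r_{1,n}$ is strictly below every index of task 2. So task 1 is presented at most $n$ times. ∎

## D Proof of Theorem 4

### D.1 The upper bounds

Let $G=\sup_n(r_1^*-\hat r_{1,n})_+$. Integrating Lemma 2 gives $\mathbb EG\le C/d^2$.

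Fix $\epsilon>0$. Presentations of tasks with $\Delta_k\le\max\{\epsilon,2G\}$ cost at most $N(\epsilon+2G)$ in total. Every other task is presented at most $\tau_k$ times. By (5), $\mathbb E\tau_k\le C(d\Delta_k^{-3/2}+\Delta_k^{-2})$. Therefore
$$R_N\le N\epsilon+\frac{CN}{d^2}+CK\Big(\frac d{\sqrt\epsilon}+\frac1\epsilon\Big).$$
Take $\epsilon=\max\{(Kd/N)^{2/3},d^{-2}\}$. Then $1/\epsilon\le d/\sqrt\epsilon$, and the upper bound in (b) follows.

For (c), put $\beta=\sqrt{N/K}$, and define $G$ and $\tau_k$ using the index $\hat r_{k,n}+\beta/n$. The training accuracy of task 1 is at least the sample accuracy of $h_1^*$. So (1) gives $\mathbb P(G>y)\le e^{-8\beta y}$, and hence $\mathbb EG\le1/(8\beta)$. Inequality (5) now holds for $n\ge C(d\Delta_k^{-3/2}+\beta/\Delta_k)$. The same decomposition gives
$$R_N\le N\epsilon+\frac N{4\beta}+CK\Big(\frac d{\sqrt\epsilon}+\beta+\frac1\epsilon\Big).$$
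Taking $\epsilon=\max\{(Kd/N)^{2/3},\sqrt{K/N}\}$ proves (c).

### D.2 The lower bound for all algorithms

We hide an improvement of one task along a random direction, in the manner of [19].

Let $\mathcal D_0$ have $X\sim\mathcal N(0,I)$ and
$$s_0(x)=\tfrac12\max\{-1,\min\{1,x_1\}\}.$$
It is regular with an absolute constant (Appendix E), and its best classifier is $h_{e_1}$. Write $r_0$ for its accuracy function. Put
$$b(y)=\max\{0,\min\{y,1-y\}\},\qquad q(z)=e^{-z^2/2}-2^{-1/2}.$$
The function $q$ is even, is strictly decreasing in $|z|$, and has mean zero under $\mathcal N(0,1)$.

For a unit vector $u\perp e_1$, let $\mathcal D_u$ have the same features and regression function
$$s_u(x)=s_0(x)+Mt\,b(x_1/t)\,q(\langle u,x\rangle).$$
Here $M\ge1$ is an absolute constant chosen below, and $0<t\le1/(2M)$. Then $|s_u|\le3/4$, and $s_u$ is $(M+2)$-Lipschitz. By Example 2, $\mathcal D_u$ is smooth with an absolute constant.

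**The gain.** Take $\theta$ proportional to $e_1+tu$. Smoothness of $\mathcal D_0$ gives $r_0(h_\theta)\ge r_0^*-C't^2$, with $C'$ absolute.

Let $z$ be standard normal, with density $\varphi$. For $y>0$, symmetry and $\mathbb Eq(z)=0$ give
$$\mathbb E[q(z)\operatorname{sign}(y+z)]=\mathbb E[q(z)\mathbf 1\{|z|\le y\}]>0.$$
Substituting $x_1=ty$, the accuracy $r_u$ under $\mathcal D_u$ satisfies
$$r_u(h_\theta)-r_0(h_\theta)=\frac{Mt^2}2\int_0^1b(y)\varphi(ty)\,\mathbb E[q(z)\mathbf 1\{|z|\le y\}]\,dy\ge c'Mt^2,$$
with $c'>0$ absolute. We fix $M$ large enough that $r_u^*\ge r_0^*+t^2$.

**Indistinguishability.** Let $\ell_u=d\mathcal D_u/d\mathcal D_0$. Then
$$\mathbb E_0(\ell_u-1)(\ell_v-1)=M^2t^2\;\mathbb E\frac{b(X_1/t)^2}{1-s_0(X)^2}\;\mathbb E\big[q(\langle u,X\rangle)q(\langle v,X\rangle)\big].$$
The Hermite expansion of $q$ has only even degrees $j\ge2$. The last factor is therefore $\sum_jq_j^2\langle u,v\rangle^j$, which lies in $[0,\langle u,v\rangle^2]$. The middle factor is at most $4t/3$.

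Let $u,v$ be independent and uniform on the unit sphere of $e_1^\perp$. Every moment of $\langle u,v\rangle^2$ is at most the corresponding moment of $z^2/(d-1)$. With $\eta=\frac43M^2nt^3$, we get
$$1+\chi^2\big(\mathbb E_u\mathcal D_u^n\,\big\|\,\mathcal D_0^n\big)\le\mathbb Ee^{\eta\langle u,v\rangle^2}\le\Big(1-\frac{2\eta}{d-1}\Big)^{-1/2},$$
provided that $2\eta<d-1$. If $\eta\le(d-1)/20$, the total variation distance between these two laws is thus at most $1/6$.

**The regret.** Put $n=\lfloor3N/(2K)\rfloor$ and $t=c_2(Kd/N)^{1/3}$. Since $N\ge Kd$, a small absolute $c_2$ ensures both $t\le1/(2M)$ and $\eta\le(d-1)/20$.

Run any algorithm with all $K$ tasks equal to $\mathcal D_0$. Some task $k$ has $\mathbb ET_{k,N}\le N/K$, so Markov's inequality gives $\mathbb P(T_{k,N}\le n)\ge1/3$. This event depends on task $k$ only through its first $n$ samples. Hence, for some $u$, it still has probability at least $1/6$ when task $k$ is replaced by $\mathcal D_u$.

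The new instance belongs to $\mathcal C_L$ for $L\ge L_0$. All its other tasks have gap at least $t^2$, and $n\le3N/4$. Its regret is therefore at least $Nt^2/24$, which proves (a).

### D.3 The lower bound for Greedy-classif

Let task 1 be $\mathcal D_0$. Give all other tasks the same features and the regression function $(1-\lambda)s_0$, with $\lambda$ chosen to make the gap $d^{-2}$. For large $d$ we have $\lambda\le1/2$, so all tasks are regular with an absolute constant.

By Theorem 3, with probability at least $c$, task 1 is presented at most $Cd^4$ times. So $R_N\ge cN/d^2$ whenever $N\ge2Cd^4$. For smaller $N$, the term $N/d^2$ is at most a constant times $(Kd)^{2/3}N^{1/3}$. Together with (a), this completes (b). ∎

## E The examples

Write $\alpha=\angle(\theta,\theta^*)$. Two classifiers disagree on a double wedge in the plane spanned by their normals, and each half of the wedge has opening equal to the angle between the normals.

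**Example 1.** Take $\mu=ae_1$ with $a>0$. Then $s(x)=\tanh(ax_1)$, and $\mathbb E(1-s^2)^{-1}=\mathbb E\cosh^2(aX_1)$ is finite and independent of $d$. Also $r(h_\theta)=\Phi(a\cos\alpha)$, where $\Phi$ is the normal distribution function. So $r^*-r(h_\theta)$ lies between two positive multiples of $\alpha^2$ that depend only on $a$.

Every planar projection of $P$ has density at most $(2\pi)^{-1}e^{-(|y|-a)_+^2/2}$. This gives the first part of (R).

The density of $\nu$ is the standard Gaussian density times $e^{-a^2/2-a|x_1|}$. Its projection on a plane containing $e_1$ is bounded below on the unit disc. Hence $\nu(h_\theta\neq h^*)$ is at least a multiple of $\alpha$, and (S) follows.

**Example 2.** The first part of (S) holds because $|s|\le3/4$. Let $(R,\phi)$ be polar coordinates for the projection of $X$ on a plane containing $\theta^*$ and $\theta$, with $\theta^*$ at angle 0. The angle $\phi$ is uniform, and is independent of $R$ and of the orthogonal component. So $w(\phi)=\mathbb E[s(X)\mid\phi]$ is Lipschitz with constant $\Lambda\,\mathbb ER\le2\Lambda$.

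As a function of the angle $\alpha$ in this plane, the accuracy has derivative
$$\frac{w(\alpha+\pi/2)-w(\alpha-\pi/2)}{2\pi}.$$
This derivative is $\Lambda$-Lipschitz and vanishes at the maximizer $\alpha=0$. Thus $r^*-r(h_\theta)\le\Lambda\alpha^2/2$. Since $\nu\ge P/4$, we have $\nu(h_\theta\neq h^*)\ge\alpha/(4\pi)$, and (S) follows.

**The tasks $(1-\lambda)s_0$, for $0\le\lambda\le1/2$.** They are smooth by Example 2, and $P(h_\theta\neq h_{\theta'})=\angle(\theta,\theta')/\pi$. Finally,
$$r^*-r(h_\theta)=(1-\lambda)\,\mathbb E\big[|s_0(X)|\,\mathbf 1\{h_\theta(X)\neq h_{e_1}(X)\}\big].$$
Restricting the expectation to the unit disc of the plane bounds it below by an absolute multiple of $\int_0^\alpha\sin\phi\,d\phi\ge2\alpha^2/\pi^2$. This gives (R). ∎
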